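# Trading Scenarios for Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic programs with many scenarios are expensive to solve, so one would like to discard most scenarios while changing the cost of every decision by only a small percentage. For the sample average approximation (SAA), this is impossible in general. Harmonizing optimization (HO) adds to SAA a worst-case expectation over a moment ambiguity set, with weight $\lambda$. We ask how many scenarios the HO model itself needs, and we determine the worst-case answer up to logarithmic factors. For relative error $\varepsilon$ over all nonnegative convex losses with $K$ affine pieces in dimension $m$, the answer is $Km/(\lambda\varepsilon^2)$ under mean absolute deviation information. Under mean–covariance information it is
$$\frac{m}{\lambda\varepsilon^2}\Big(K+\min\Big\{\sqrt{Km},\ \frac1\lambda\Big\}\Big).$$
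One round of importance sampling attains these sizes for arbitrary data. The lower bounds hold for every selection and reweighting of the scenarios, provided that $m$ is at least logarithmic in the other parameters. At the recommended weight $\lambda=C/\sqrt N$, an HO model with $N$ samples can be reduced to about $\sqrt N$ scenarios.

## 1. Introduction

The size of a sample average approximation (SAA) grows with the number of scenarios. Scenario reduction replaces the scenarios by a small weighted subset. Classical methods choose a subset that is close to the original distribution in a transport distance, which gives additive error bounds (Dupačová et al. 2003, Rujeerapaiboon et al. 2022). Related methods exist for distributionally robust optimization (DRO), including Wasserstein models (Huang et al. 2022) and models with monotone homogeneous costs (Aigner et al. 2025).

Moments offer another way to summarize data. Jin et al. (2025) propose *harmonizing optimization* (HO), whose objective gives weight $1-\lambda$ to the sample average and weight $\lambda$ to the worst-case expectation over a moment ambiguity set. Tsang and Shehadeh (2024) and Wang et al. (2023) study the statistical properties of similar mixtures. Jin et al. also use HO for scenario reduction. They keep $M$ of the $N$ scenarios at random, compute moments from all $N$, and set $\lambda=1-\sqrt{M/N}$. They observe small relative errors in experiments but give no error bound.

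Their proposal suggests a question: *once the moments carry weight $\lambda$, how many scenarios does the model still need?* Two features make this question difficult.

(i) Relative error is sensitive to rare events. A shortage or tail cost may vanish on all but a few scenarios, and these scenarios change with the decision.

(ii) The worst-case term can be weak on exactly these costs. With mean zero and identity covariance, the worst-case expectation of $(a^\top\xi-b)_+$ is $(\sqrt{\|a\|^2+b^2}-b)/2$ (Scarf 1958). Unlike a norm penalty on $a$, it vanishes as $b$ grows.

We make three contributions.

(i) We give a sampling rule that preserves the HO objective within a factor $1\pm\varepsilon$ for all decisions and all nonnegative $K$-piece losses at once (Theorem 1). Its size does not depend on $N$, on the number of decision variables, or on the tails of the data.

(ii) We prove lower bounds that match this size in $m$, $K$, $\lambda$, and $\varepsilon$ simultaneously, up to logarithmic factors (Theorem 2). For the mean–covariance set, the answer has three regimes in $\lambda$, and in the last one it grows as $m^{3/2}$.

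(iii) We derive a guarantee for using HO to approximate SAA (Corollary 1). A budget of $M$ scenarios supports a weight of order $(\log^3M)/M$, however large $N$ is.

The closest earlier work concerns coresets, and we go beyond it in two respects. *First*, our algorithm is an instance of sensitivity sampling (Langberg and Schulman 2010, Feldman and Langberg 2011). The general bound for that method is, up to logarithms, the total sensitivity times a VC dimension divided by $\varepsilon^2$ (see Alishahi and Phillips 2024). Combined with our Lemma 1, it gives $Km^2/(\lambda\varepsilon^2)$. We save a factor of order between $\sqrt m$ and $m$, and we show that no further polynomial saving is possible. *Second*, Curtin et al. (2019) show that regularization makes small coresets possible for linear classification. Alishahi et al. (2026) obtain nearly tight sampling bounds when the penalty is the $\ell_1$, $\ell_2$, or squared $\ell_2$ norm of one coefficient vector. Our one-piece case under mean absolute deviation (MAD) information resembles their $\ell_1$ setting. Those results cover neither several pieces nor the mean–covariance term, which is our main case.

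Section 2 reviews the models and defines accurate reductions. Section 3 presents the sampling rule and its guarantee, Section 4 establishes its optimality, and Section 5 concludes. Appendix A fixes notation, and the later appendices contain the proofs.

## 2. Existing Models

Let $\tilde\xi_1,\dots,\tilde\xi_N\in\mathbb R^m$ be arbitrary scenarios, not necessarily distinct, with empirical distribution $\mathbb P_0$. We write $\mathbb Qf$ for $\mathbb E_{\mathbb Q}[f(\xi)]$. Let $\mu$, $\Sigma$, and $\delta$ be the mean, covariance matrix, and coordinatewise MAD of $\mathbb P_0$. We assume $\Sigma\succ0$.

We consider the two ambiguity sets that Jin et al. (2025) implement. As in their semidefinite and linear reformulations, the support is $\mathbb R^m$. For $\gamma_1\ge0$ and $\gamma_2\ge1$, the mean–covariance set of Delage and Ye (2010) is
$$\mathcal D_{\rm T}=\big\{\mathbb Q:\ (\mathbb Q\xi-\mu)^\top\Sigma^{-1}(\mathbb Q\xi-\mu)\le\gamma_1,\ \ \mathbb Q[(\xi-\mu)(\xi-\mu)^\top]\preceq\gamma_2\Sigma\big\}.$$
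The MAD set, for which we put $\gamma_2=1$ in all formulas, is
$$\mathcal D_{\rm D}=\big\{\mathbb Q:\ \mathbb Q\xi=\mu,\ \ \mathbb Q|\xi_i-\mu_i|\le\delta_i\ \ \forall i\in[m]\big\}.$$
For either set $\mathcal D$, define
$$G(f)=\sup_{\mathbb Q\in\mathcal D}\mathbb Qf,\qquad H(f)=(1-\lambda)\mathbb P_0f+\lambda G(f).$$
Given a cost $f(x,\xi)$ and a feasible set $\mathcal X$, the HO model is
$$\Gamma(\lambda)=\min_{x\in\mathcal X}H\big(f(x,\cdot)\big).\tag{HO}$$
The case $\lambda=0$ is SAA. We assume that each $f(x,\cdot)$ belongs to
$$\mathcal F_K=\big\{\xi\mapsto\max\{0,\ a_1^\top\xi+b_1,\ \dots,\ a_K^\top\xi+b_K\}:\ a_k\in\mathbb R^m,\ b_k\in\mathbb R\big\}.$$
This is the piecewise linear form of Jin et al., made nonnegative so that relative error is meaningful. Section 3.3 treats costs of either sign.

**Definition 1.** A *reduction* is a functional
$$\widehat H(f)=\sum_{j=1}^Nw_jf(\tilde\xi_j)+\lambda'G(f),\qquad w\in\mathbb R^N,\ \lambda'\in\mathbb R.$$
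Its *size* is the number of nonzero $w_j$. It is *$\varepsilon$-accurate* if $|\widehat H(f)-H(f)|\le\varepsilon H(f)$ for all $f\in\mathcal F_K$.

The next proposition shows that small accurate reductions need both a positive weight and nonuniform selection. Part (i) is a familiar obstruction in the coreset literature (cf. Munteanu et al. 2018).

**Proposition 1.** (i) *If $\lambda=0$, $\varepsilon<1$, and the scenarios are distinct vertices of their convex hull, then every $\varepsilon$-accurate reduction has size $N$.*

(ii) *If $\lambda\le1/2$ and $\varepsilon<1/(14\gamma_2)$, then for every $N\ge2$ there is a data set on which a uniformly chosen set of $M$ scenarios supports an $\varepsilon$-accurate reduction with probability at most $M/N$.*

## 3. Reducing the HO Model

### 3.1. Introduction of the Reduction

Define the score
$$s(\xi)=\begin{cases}1+(\xi-\mu)^\top\Sigma^{-1}(\xi-\mu),&\mathcal D=\mathcal D_{\rm T},\\[2pt] 1+\sum_{i=1}^m|\xi_i-\mu_i|/\delta_i,&\mathcal D=\mathcal D_{\rm D}.\end{cases}$$
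The first score is proportional to the usual statistical leverage. In both cases $\mathbb P_0s=d$, where $d=m+1$. Let $\nu$ give probability $s(\tilde\xi_j)/(Nd)$ to scenario $j$. We draw $\zeta_1,\dots,\zeta_M$ independently from $\nu$ and set
$$\widehat H(f)=(1-\lambda)\frac dM\sum_{i=1}^M\frac{f(\zeta_i)}{s(\zeta_i)}+\lambda G(f).\tag{1}$$
Computing the scores takes $O(Nm^2)$ arithmetic operations. The worst-case term is unchanged, so the reformulations of Jin et al. apply with $M$ weighted scenarios in place of $N$.

### 3.2. Performance Guarantee

Our bounds are stated in terms of
$$\Psi=\frac{m\kappa}{\lambda\varepsilon^2},\qquad \kappa=\begin{cases}K+\min\{\sqrt{Km},\,1/\lambda\},&\mathcal D=\mathcal D_{\rm T},\\ K,&\mathcal D=\mathcal D_{\rm D}.\end{cases}$$

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Let $\lambda\in(0,1]$ and $\varepsilon,\beta\in(0,1/2]$. For any scenarios, if*
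$$M\ge C_1\Psi\log^3(M/\beta),$$
*then the reduction (1) is $\varepsilon$-accurate with probability at least $1-\beta$. In particular, an $\varepsilon$-accurate reduction of size $O(\Psi\log^3\Psi)$ always exists.*

The proof rests on two lemmas. For these lemmas and the proof of Theorem 1, we make an affine change of variables so that $\mu=0$, and $\Sigma=I$ for $\mathcal D_{\rm T}$ or $\delta=\mathbf 1$ for $\mathcal D_{\rm D}$. This change preserves $\mathcal F_K$. The first lemma describes the losses whose worst-case value is small.

**Lemma 1.** *Let $f\in\mathcal F_K$ satisfy $G(f)\le1/3$.*

(i) *For $\mathcal D_{\rm D}$, every piece satisfies $\|a_k\|_1\le1$ and $b_k\le1$.*

(ii) *For $\mathcal D_{\rm T}$, there is a matrix $B\in\mathbb R^{m\times m}$ with $\|B\|_F\le1$ such that $f(\xi)\le1+\|B\xi\|^2$ for all $\xi$. Moreover, every piece has the form*
$$a_k^\top\xi+b_k=1+2t_k\,v_k^\top B\xi-t_k^2,\qquad t_k\ge0,\quad\|v_k\|\le1.$$

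Let $\mathcal G=\{f/s:\ f\in\mathcal F_K,\ G(f)\le1/3\}$, and fix a representation from Lemma 1 for each $g\in\mathcal G$. Put $q_g=(1+\|B\xi\|^2)/s$ for $\mathcal D_{\rm T}$ and $q_g=1$ for $\mathcal D_{\rm D}$. Then $0\le g\le q_g\le1$.

In part (ii), all $K$ pieces share one matrix $B$. This makes them cheaper to approximate together than separately, as the second lemma shows.

**Lemma 2.** *Let $M\ge\max\{2,K,m\}$ and $1/M\le\eta\le1$, and fix points $\zeta_1,\dots,\zeta_M$. One can assign a vector $g_\eta\in\mathbb R^M$ to every $g\in\mathcal G$ so that*
$$0\le g_\eta(i)\le g(\zeta_i)\le g_\eta(i)+10\eta\sqrt{q_g(\zeta_i)}\qquad\forall i\in[M].\tag{2}$$
*The logarithm of the number of distinct vectors used is $O(E(\eta)\log M)$, where*
$$E(\eta)=\begin{cases}K/\eta+\min\{\eta^{-2},Km\},&\mathcal D=\mathcal D_{\rm T},\\ K/\eta,&\mathcal D=\mathcal D_{\rm D}.\end{cases}$$

The term $\sqrt{Km}$ in $\kappa$ comes from the scale $\eta=(Km)^{-1/2}$. The factor $\sqrt{q_g}$ in (2) caps that term at $1/\lambda$.

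### 3.3. Decisions and the Choice of Weight

Accuracy over $\mathcal F_K$ carries over to optimal decisions.

**Corollary 1.** *Let $\widehat H$ be $\varepsilon$-accurate with $\varepsilon<1$, and let $\hat x$ minimize $\widehat H(f(x,\cdot))$ over $\mathcal X$. Let $x_0$ solve the SAA model, with value $V_N$. Then*
$$\mathbb P_0f(\hat x,\cdot)\le H\big(f(\hat x,\cdot)\big)\le\frac{1+\varepsilon}{1-\varepsilon}\,\Gamma(\lambda)\le\frac{1+\varepsilon}{1-\varepsilon}\Big(V_N+\lambda\big[G(f(x_0,\cdot))-V_N\big]\Big).$$

This result has two uses.

(i) *Solving HO.* Take $\lambda=C/\sqrt N$, as Jin et al. recommend. For fixed $m$, $K$, $C$, and $\varepsilon$, a reduction of size $O(\sqrt N\log^3N)$ suffices.

(ii) *Approximating SAA.* Given a budget of $M$ scenarios, Theorem 1 permits
$$\lambda=C_1\,m\big(K+\sqrt{Km}\big)\frac{\log^3(M/\beta)}{\varepsilon^2M}$$
whenever this number is at most one. This weight does not depend on $N$, whereas $1-\sqrt{M/N}$ tends to one as $N$ grows.

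Costs of either sign can be handled by subtracting a piece. If $f$ is a maximum of affine functions $f_0,\dots,f_K$, then $f-f_0\in\mathcal F_K$. In the data term, we evaluate $\mathbb P_0f_0=f_0(\mu)$ exactly and sample only $f-f_0$. Applying Theorem 1 to the subset of $\mathcal D$ with mean exactly $\mu$ bounds the error by $\varepsilon(H(f)-f_0(\mu))$. The mean-risk portfolio model of Jin et al. is of this type with $K=1$, and one sample serves all portfolios and all CVaR levels.

## 4. Optimality of the Reduction

Optimizing the subset, allowing negative weights, and retuning $\lambda'$ can together improve on Theorem 1 by at most logarithmic factors in the worst case.

**Theorem 2.** *There is an absolute constant $c_1>0$ with the following property. Let $0<\lambda\le1/2$, $0<\varepsilon<1/(3200\gamma_2)$, and $L=\log(K/(\lambda\varepsilon))$. For either ambiguity set, every $m\ge20L$, and every $N\ge\Psi$, there are $N$ scenarios in $\mathbb R^m$ with $\Sigma\succ0$ for which every $\varepsilon$-accurate reduction has size at least*
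$$\frac{c_1\Psi}{\gamma_2^2L^6}.$$

Table 1 combines the two theorems. When $K\ge m$, both ambiguity sets give $Km/(\lambda\varepsilon^2)$ throughout.

**Table 1.** Worst-case number of scenarios for $K\le m$ and fixed $\gamma_2$, up to logarithmic factors.

| Weight | MAD set | Mean–covariance set |
|---|---|---|
| $\lambda\ge 1/K$ | $Km/(\lambda\varepsilon^2)$ | $Km/(\lambda\varepsilon^2)$ |
| $(Km)^{-1/2}\le\lambda\le1/K$ | $Km/(\lambda\varepsilon^2)$ | $m/(\lambda^2\varepsilon^2)$ |
| $\lambda\le(Km)^{-1/2}$ | $Km/(\lambda\varepsilon^2)$ | $\sqrt K\,m^{3/2}/(\lambda\varepsilon^2)$ |

Informally, the exponent $3/2$ arises as follows when $K=1$. In standardized coordinates, a hinge that probes a cluster at distance $\sqrt m$ from the mean has worst-case value about $1/\sqrt m$. Hence clusters of probability $\lambda/\sqrt m$ still affect the objective. There can be $\sqrt m/\lambda$ such clusters, and each can require about $m/\varepsilon^2$ representatives.

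The factor $\varepsilon^{-2}$ comes from the next lemma. The idea of using Boolean cubes of logarithmic dimension in disjoint coordinate blocks is from Li et al. (2021).

**Lemma 3.** *Let $\ell\ge0$ be an integer, and let $e=(e_v)$ be a real vector indexed by $v\in\{-1,1\}^\ell$. There is a linear form $\varphi(y)=\sum_{i=0}^\ell c_iy_i$, with $\sum_i|c_i|\le1$ and $|c_i|\le1/(\ell+1)$ for $i\ge1$, such that*
$$\Big|\sum_ve_v\,\varphi(1,v)_+\Big|\ge\frac{\|e\|}{4(\ell+1)^2}.$$

## 5. Conclusion

SAA may need every scenario to preserve relative error (Proposition 1). With weight $\lambda>0$ on the moments, about $\Psi$ scenarios suffice (Theorem 1), and about this many can be necessary (Theorem 2). This gives a rate of exchange between scenarios and moment information for both ambiguity sets implemented in HO.

The results have several limits. The two bounds differ by logarithmic factors, the constants are not optimized, and we report no experiments. The lower bound requires $m\ge20L$, so smaller reductions may exist in very low dimension. It also concerns reductions that select among the given scenarios, keep the ambiguity set, and serve all of $\mathcal F_K$. We do not treat newly generated scenarios, support constraints, or reductions tailored to one recourse problem with exponentially many pieces.

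## Appendix A. Notations

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean and Frobenius norms. Linear forms have no constant term. Logarithms are natural unless a base is shown. The relations $\lesssim$ and $\gtrsim$ hide absolute constants.

## Appendix B. Supplement to Section 2

### B.1. Two Elementary Bounds

For every linear form $\varphi$ and every coordinate $i$,
$$\mathbb Q\varphi^2\le2\gamma_2\,\mathbb P_0\varphi^2\quad(\mathbb Q\in\mathcal D_{\rm T}),\qquad\mathbb Q|\xi_i|\le3\,\mathbb P_0|\xi_i|\quad(\mathbb Q\in\mathcal D_{\rm D}).\tag{3}$$
The first bound follows from $\varphi(\xi)^2\le2\varphi(\xi-\mu)^2+2\varphi(\mu)^2$. The second follows from $\mathbb Q|\xi_i|\le\delta_i+|\mu_i|$.

Next, choose $t$ larger than the first coordinate of every scenario. The hinge $(\xi_1-t)_+$ vanishes on all scenarios. Its worst-case expectation is positive, because $\mathcal D$ contains a nondegenerate Gaussian distribution. Testing an $\varepsilon$-accurate reduction on this hinge gives $|\lambda'-\lambda|\le\varepsilon\lambda$. Hence every such reduction satisfies
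$$\Big|\sum_jw_jf(\tilde\xi_j)-(1-\lambda)\mathbb P_0f\Big|\le\varepsilon\big(\mathbb P_0f+2\lambda G(f)\big)\qquad\forall f\in\mathcal F_K.\tag{4}$$

### B.2. Proof of Proposition 1

(i) For each $j$, some hinge is positive at $\tilde\xi_j$ and zero at the other scenarios. Then (4) with $\lambda=0$ forces $w_j\ne0$.

(ii) Let $m=1$, with one scenario at $1$ and the rest at $0$. The hinge $f=(\xi-1/2)_+$ satisfies $f\le\min\{|\xi|,\xi^2/2\}$, so (3) gives $G(f)\le3\gamma_2/N$. If the scenario at $1$ has weight zero, then (4) gives $1/(4N)\le7\gamma_2\varepsilon/(2N)$, which is false. A uniformly chosen subset contains this scenario with probability $M/N$. ∎

## Appendix C. Supplement to Section 3

### C.1. Cited Results

We use three published results.

**(R1) Moment duality** (Isii 1962). For $f\in\mathcal F_K$, the supremum of $\mathbb Qf$ over distributions with mean $0$ and covariance $I$ equals the infimum of $c+\operatorname{Tr}\Theta$ over quadratics $c+h^\top\xi+\xi^\top\Theta\xi$ that majorize $f$ on $\mathbb R^m$. The required interior-point condition holds because $I\succ0$.

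**(R2) Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann 1986). If $y_1,\dots,y_n$ lie in the unit ball of a Euclidean space, then $\{(x^\top y_i)_{i\in[n]}:\|x\|\le R\}$ can be covered by $\exp(O(R^2\eta^{-2}\log2n))$ sup-norm balls of radius $\eta$. Its use in sampling arguments goes back to Bourgain et al. (1989).

**(R3) Matrix Chernoff bound** (Tropp 2012). If $X_i$ are independent symmetric matrices with $0\preceq X_i\preceq I$, then $\mathbb E\operatorname{Tr}\exp(\sum_iX_i)\le\operatorname{Tr}\exp((e-1)\sum_i\mathbb EX_i)$.

We also use the standard fact that the unit ball of $\mathbb R^h$ contains an $\eta$-net with at most $(1+2/\eta)^h$ points.

### C.2. Proof of Lemma 1

(i) The point mass at zero belongs to $\mathcal D_{\rm D}$, so $b_k\le f(0)\le1/3$. For $t\ge1$, put mass $1/(2t)$ at each of $\pm t\operatorname{sign}(a_k)$ and the remaining mass at zero. This distribution belongs to $\mathcal D_{\rm D}$. Since $f\ge0$, we get $G(f)\ge(t\|a_k\|_1+b_k)/(2t)$. Letting $t\to\infty$ gives $\|a_k\|_1\le2/3$.

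(ii) The set $\mathcal D_{\rm T}$ contains the distributions in (R1). Hence there is a quadratic $p\ge f\ge0$ with $c+\operatorname{Tr}\Theta\le1/2$, where we take $\Theta$ symmetric. Nonnegativity gives $c\ge0$ and $\Theta\succeq0$. With $B=(2\Theta)^{1/2}$, we have $\|B\|_F\le1$ and
$$f(\xi)\le p(\xi)+p(-\xi)\le1+\|B\xi\|^2.$$

Each piece is therefore bounded above on $\ker B$, so $a_k=2Bu_k$ for some $u_k$ in the range of $B$. Choosing $\xi$ with $B\xi=u_k$ gives $b_k\le1-\|u_k\|^2$. Set $t_k=\sqrt{1-b_k}$ and $v_k=u_k/t_k$, with $v_k=0$ if $t_k=0$. ∎

### C.3. Proof of Lemma 2

It suffices to partition $\mathcal G$ into $\exp(O(E(\eta)\log M))$ classes such that any two members $g,g'$ of a class satisfy
$$g(\zeta_i)-g'(\zeta_i)\le10\eta\sqrt{q_g(\zeta_i)}\qquad\forall i\in[M].\tag{5}$$
We then take $g_\eta$ to be the pointwise infimum over the class of $g$. Write $s_i=s(\zeta_i)$.

*The MAD set.* Let $y_i=\zeta_i/s_i$, so that $\|y_i\|_1\le1$. Because $|a_k^\top y_i|\le1$,
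$$g(\zeta_i)=\max_k\big(a_k^\top y_i+\max\{b_k/s_i,-1\}\big)_+.$$
For each piece we record two objects.

- The first is $a_k$, rounded coordinatewise toward zero to $\eta\mathbb Z^m$. Since $\|a_k\|_1\le1$, it takes at most $(2m+1)^{1/\eta}$ values.
- The second is $\big(\lfloor\max\{b_k/s_i,-1\}/\eta\rfloor\big)_{i\in[M]}$. Each coordinate is monotone in the scalar $b_k\le1$ and changes at most $2/\eta+1$ times. Hence this vector takes at most $4M/\eta$ values.

Functions with the same record differ by at most $3\eta$ at each $\zeta_i$. The logarithm of the number of records is $O(K\eta^{-1}\log M)$, as required.

*The mean–covariance set: the partition.* Let $y_i=\zeta_i/\sqrt{s_i}$, so that $\|y_i\|\le1$. Put $\tau_{ki}=t_k/\sqrt{s_i}$ and $r_{ki}=v_k^\top By_i$. By Lemma 1,
$$g(\zeta_i)=\max_k\big(s_i^{-1}+r_{ki}^2-(\tau_{ki}-r_{ki})^2\big)_+,\qquad s_i^{-1}+r_{ki}^2\le q_g(\zeta_i).$$
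We record the integers $\lfloor\min\{\tau_{ki},4\}/\eta\rfloor$. By monotonicity in each $t_k$, they take at most $(5M/\eta)^K$ values jointly. We also record a ball containing the matrix $(r_{ki})$, taken from a fixed cover by sup-norm balls of radius $\eta/2$.

To check (5), let $g,g'$ have the same record. We may assume $g(\zeta_i)>0$. Choose a maximizing piece $k$ for $g$, drop the indices, and write $q=q_g(\zeta_i)$. Positivity gives $|\tau-r|\le\sqrt q$. Since also $|r|\le\sqrt q$, we have $\tau\le2$. The common record then gives $|\tau-\tau'|\le\eta$ and $|r-r'|\le\eta$. Therefore
$$g(\zeta_i)-g'(\zeta_i)\le(r^2-r'^2)+\big((\tau'-r')^2-(\tau-r)^2\big)\le6\eta\sqrt q+4\eta^2.$$
This proves (5) when $\eta\le\sqrt q$. Otherwise (5) follows from $g(\zeta_i)\le q\le\eta\sqrt q$.

*The mean–covariance set: the cover.* We cover the matrices $(r_{ki})$ in two ways.

For the first cover, approximate each $B^\top v_k$ by a point of an $\eta/2$-net of the unit ball. The logarithm of the size of this cover is $O(Km\log M)$.

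For the second cover, let $h=\lfloor1/\eta\rfloor$. Since $\|B\|_F\le1$, all singular values of $B$ after the first $h$ are at most $(h+1)^{-1/2}\le\sqrt\eta$. Split the singular value decomposition there, padding with zeros if $h>m$. This gives
$$r_{ki}=x_k^\top B_1y_i+c_k^\top y_i,$$
where $x_k\in\mathbb R^h$, $B_1\in\mathbb R^{h\times m}$, and $c_k\in\mathbb R^m$ satisfy
$$\|x_k\|\le1,\qquad\|B_1\|_F\le1,\qquad\|c_k\|\le\sqrt\eta.$$
We make three approximations, each with error at most $\eta/6$ in every entry.

1. Replace each $x_k$ by a point $\bar x_k$ of an $\eta/6$-net of the unit ball. The logarithm of the number of choices is $O(K\eta^{-1}\log M)$.
2. For fixed $\bar x_1,\dots,\bar x_K$, the numbers $\bar x_k^\top B_1y_i$ are inner products of $B_1$ with the $KM$ matrices $\bar x_ky_i^\top$, whose Frobenius norms are at most one. By (R2), covering these numbers adds $O(\eta^{-2}\log M)$ to the logarithm.
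3. Apply (R2) with $R=\sqrt\eta$ to each $c_k$. This adds $O(K\eta^{-1}\log M)$ in total.

The smaller of the two covers has logarithmic size $O(E(\eta)\log M)$. ∎

### C.4. Proof of Theorem 1

For large $C_1$, the hypothesis implies $M\ge\max\{2,K,m\}$. Put $\theta=\lambda/(3d)$ and
$$Z_\pm=\sup_{g\in\mathcal G}\sum_{i=1}^M\big[\pm(g(\zeta_i)-\nu g)-\varepsilon\,\nu g\big].$$
It suffices to show that, with probability at least $1-\beta$, both $Z_+$ and $Z_-$ are at most $M\varepsilon\theta$. Indeed, if $G(f)=0$, then $f$ vanishes on all scenarios and there is no error. Otherwise, scale $f$ so that $G(f)=1/3$, and let $g=f/s$. Since $d\,\nu g=\mathbb P_0f$, the bounds on $Z_\pm$ give
$$|\widehat H(f)-H(f)|\le(1-\lambda)\,d\,\varepsilon(\nu g+\theta)\le\varepsilon H(f).$$

*Step 1: symmetrization.* We keep a negative offset, as in Liang et al. (2015). Let $\sigma_i$ be independent uniform signs, and define
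$$S=\sup_{g\in\mathcal G}\sum_{i=1}^M(\sigma_i-\varepsilon/4)\,g(\zeta_i).$$
We have $S\ge0$ because $0\in\mathcal G$.

Fix $u>0$. By Jensen's inequality, replacing $\nu g$ in the $i$th summand of $Z_\pm$ by $g(\zeta_i')$, for an independent sample $(\zeta_i')$, can only increase $\mathbb Ee^{uZ_\pm}$. That summand becomes
$$\pm(1\pm\varepsilon/2)\big(g(\zeta_i)-g(\zeta_i')\big)-\tfrac\varepsilon2\big(g(\zeta_i)+g(\zeta_i')\big).$$
Exchanging $\zeta_i$ and $\zeta_i'$ at random inserts the signs $\sigma_i$ in the first term. Since $0<1\pm\varepsilon/2\le2$, the resulting supremum is at most $2(S'+S'')$, where $S'$ and $S''$ each have the law of $S$. The Cauchy–Schwarz inequality gives
$$\mathbb Ee^{uZ_\pm}\le\mathbb Ee^{4uS}.\tag{6}$$

*Step 2: chaining.* Put $\rho=\lambda/48$ for $\mathcal D_{\rm T}$ and $\rho=0$ for $\mathcal D_{\rm D}$. Using $\min\{1,Km\eta^2\}\le\min\{1,\eta\sqrt{Km}\}$, we find in both cases that
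$$\frac{\eta^2E(\eta)}{\eta+\rho}\le48\kappa.\tag{7}$$

Condition on the sample, and identify functions with their values on it. Let $J=\lfloor\log_2M\rfloor$ and $\eta_l=2^{-l}$. For $l\in[J]$, let $g^l$ be the approximation of $g$ from Lemma 2 at scale $\eta_l$. Set $g^0=0$, which satisfies (2) with $\eta=1$.

By (2), the increment $\Delta_l=g^l-g^{l-1}$ satisfies $|\Delta_l|\le g$ and $|\Delta_l|\le20\eta_l\sqrt{q_g}$. Thus $\Delta_l^2\le20\eta_lg$ and $\Delta_l^2\le400\eta_l^2q_g$. It follows that
$$\frac{\varepsilon}{4J}(g+\rho q_g)\ge\alpha_l\Delta_l^2,\qquad\text{where }\ \alpha_l=\frac{\varepsilon(\eta_l+\rho)}{1600J\eta_l^2}.$$
The remainder $g-g^J$ contributes at most $10\eta_JM\le20$ to the signed sum. Hence
$$S\le20+\frac{\varepsilon\rho}4\sup_g\sum_iq_g(\zeta_i)+\sum_{l=1}^JS_l,\qquad S_l=\max_{\Delta_l}\sum_i\big(\sigma_i\Delta_l(i)-\alpha_l\Delta_l(i)^2\big).\tag{8}$$

Since $\cosh t\le e^{t^2/2}$, the conditional expectation of $e^{2\alpha_lS_l}$ is at most the number of possible increments $\Delta_l$. By Lemma 2, the logarithm of that number is $O(E(\eta_l)\log M)$. Also $2\alpha_l\ge\varepsilon/(400J)$. By (7) and Jensen's inequality, there is therefore an absolute constant $C_2$ such that $Y_l=S_l-C_2\kappa J(\log M)/\varepsilon$ satisfies
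$$\mathbb E\exp\Big(\frac{\varepsilon Y_l}{400J}\Big)\le1.\tag{9}$$

*Step 3: the term involving $q_g$.* For $\mathcal D_{\rm D}$ this term vanishes, and we set $Y_0=0$.

For $\mathcal D_{\rm T}$, the unit vectors $z_i=(1,\zeta_i)/\sqrt{s(\zeta_i)}\in\mathbb R^d$ satisfy $\mathbb Ez_iz_i^\top=I/d$. Moreover, $q_g(\zeta_i)=z_i^\top\operatorname{diag}(1,B^\top B)z_i$, and this matrix is positive semidefinite with trace at most $2$. Thus $\sup_g\sum_iq_g(\zeta_i)\le2\Lambda$, where $\Lambda$ is the largest eigenvalue of $\sum_iz_iz_i^\top$. By (R3), $\mathbb Ee^\Lambda\le d\,e^{2M/d}$. Jensen's inequality then shows that (9) also holds for
$$Y_0=\frac{\varepsilon\rho}2\Big(\Lambda-\frac{2M}d-\log d\Big).$$

*Step 4: conclusion.* By (8), we have $S\le S_*+\sum_{l=0}^JY_l$ for a deterministic number
$$S_*=\frac{\varepsilon\rho M}d+O\Big(\frac{\kappa\log^3M}\varepsilon\Big).$$
Let $u=\varepsilon/(1600J(J+1))$. Convexity of the exponential and (9) give $\mathbb Ee^{4uS}\le e^{4uS_*}$. By (6) and Markov's inequality, each of $Z_+$ and $Z_-$ satisfies, with probability at least $1-\beta/2$,
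$$Z_\pm\le4S_*+\frac{\log(2/\beta)}u\le\frac{M\varepsilon\theta}4+O\Big(\frac{\kappa\log^3(M/\beta)}\varepsilon\Big).$$
For sufficiently large $C_1$, the right-hand side is at most $M\varepsilon\theta$. ∎

### C.5. Proof of Corollary 1

The first inequality holds because $\mathbb P_0\in\mathcal D$. For the second, every $x\in\mathcal X$ satisfies
$$(1-\varepsilon)H(f(\hat x,\cdot))\le\widehat H(f(\hat x,\cdot))\le\widehat H(f(x,\cdot))\le(1+\varepsilon)H(f(x,\cdot)).$$
The third follows from $\Gamma(\lambda)\le H(f(x_0,\cdot))$. ∎

## Appendix D. Supplement to Section 4

### D.1. Proof of Lemma 3

Let $D(u,v)=(\ell-u^\top v)/2$ be the Hamming distance on the cube, and let $\mathrm i=\sqrt{-1}$. The matrix $(\mathrm i^{D(u,v)})_{u,v}$ is the $\ell$th Kronecker power of $\left(\begin{smallmatrix}1&\mathrm i\\ \mathrm i&1\end{smallmatrix}\right)$, so it is $2^{\ell/2}$ times a unitary matrix. Hence some $u$ satisfies $|\sum_ve_v\mathrm i^{D(u,v)}|\ge\|e\|$. For this $u$, some $r\in\{0,\dots,\ell\}$ satisfies
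$$\Big|\sum_{v:\,D(u,v)=r}e_v\Big|\ge\frac{\|e\|}{\ell+1}.$$

For integers $t$, the indicator of $t=r$ equals $(r+1-t)_+-2(r-t)_++(r-1-t)_+$. Therefore some $r'\in\{r-1,r,r+1\}$ satisfies
$$\Big|\sum_ve_v\big(r'-D(u,v)\big)_+\Big|\ge\frac{\|e\|}{4(\ell+1)}.$$
Take
$$\varphi(y)=\frac1{\ell+1}\Big[\Big(r'-\frac\ell2\Big)y_0+\frac12\sum_{i=1}^\ell u_iy_i\Big].$$
The coefficient bounds follow from $|r'-\ell/2|\le\ell/2+1$. ∎

### D.2. Proof of Theorem 2

*Step 1: parameters.* Let $\ell\ge0$ be the largest integer with
$$3200\,\gamma_2\,\varepsilon\,(\ell+1)^2\,2^{\ell/2}<1.\tag{10}$$
Then $2^\ell\le1/(2\varepsilon^2)$, and maximality gives $2^\ell\gtrsim1/(\gamma_2^2\varepsilon^2L^4)$.

Let $p=\lceil16\log(K/\lambda)\rceil$ and $m'=\lfloor m/(p+\ell+1)\rfloor$. Since $p+\ell+1\le20L\le m$, we have $m'\ge\max\{1,m/(40L)\}$. Among the coordinates of $\mathbb R^m$, choose $m'$ *label blocks* of length $p$ and $m'$ *data blocks* of length $\ell+1$, all disjoint. We write $\xi^{(a)}$ for label block $a$ and $\xi^{[b]}$ for data block $b$.

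We use two constructions, each with positive integers $A\le m'$ and $R\le1/\lambda$.

- *Construction I* applies to both ambiguity sets. It has $A=m'$ and $R=\lfloor1/\lambda\rfloor$.
- *Construction II* applies to $\mathcal D_{\rm T}$ when $\lambda\le1/K$. It has $A=\min\{m',\lfloor1/(\lambda^2K)\rfloor\}$ and $R=\lfloor1/(\lambda\sqrt{KA})\rfloor$.

Choose labels $\omega_{jk}\in\{-1,1\}^p$, for $j\in[R]$ and $k\in[K]$, whose pairwise inner products are at most $p/2$. They exist by a union bound, since Hoeffding's inequality shows that a random pair fails with probability at most $e^{-p/8}\le(\lambda/K)^2$.

*Step 2: the scenarios.* For $a\in[A]$, $j\in[R]$, $k\in[K]$, and $v\in\{-1,1\}^\ell$, form the point that has $\omega_{jk}$ in label block $a$, has $(1,v)$ in data block $b$, and is zero elsewhere. In Construction I we take only $b=a$. In Construction II we take every $b\in[m']$.

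Let $n$ be the number of these points. Then $n=ARK2^\ell$ in Construction I and $n=ARKm'2^\ell$ in Construction II. In both cases $n\le2^\ell\varepsilon^2\Psi\le N/2$.

Repeat each point $\lfloor N/(2n)\rfloor$ times. Its copies then have total probability $\pi\in[1/(4n),1/(2n)]$. At least $N/2\ge m+1$ scenarios remain. Place them in $[-1/(2m),1/(2m)]^m$ so that they affinely span $\mathbb R^m$, which ensures $\Sigma\succ0$. We have
$$\mathbb P_0\xi_i^2\le\mathbb P_0|\xi_i|\le1/A\tag{11}$$
for every label coordinate. In Construction I, this also holds for every data coordinate.

*Step 3: a loss with large error.* Suppose that an $\varepsilon$-accurate reduction has size at most $n/2$. Call one of the $n$ points *dropped* if all its copies have weight zero. The pairs $(a,j)$ split the points into $AR$ equal groups, so some group contains at least $n/(2AR)$ dropped points. Fix such a pair $(a,j)$.

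This group consists of cubes indexed by $(k,b)$, each with $2^\ell$ points. For each point, let $e$ be the total weight of its copies minus $(1-\lambda)\pi$. If a cube has $n_{kb}$ dropped points, then its vector of errors has norm at least
$$\tfrac\pi2\sqrt{n_{kb}}\ \ge\ \tfrac\pi2\,2^{-\ell/2}\,n_{kb}.$$

Apply Lemma 3 to each cube to obtain a form $\varphi_{kb}$. Split the cubes by the sign of $\sum_ve_v\varphi_{kb}(1,v)_+$. Keep the sign class with the larger total magnitude, and replace the other forms by zero. Define
$$\varphi_k(\xi)=\sum_b\varphi_{kb}(\xi^{[b]}),\qquad\chi_k(\xi)=\frac2p\,\omega_{jk}^\top\xi^{(a)}-2,\qquad f=\max_{k\in[K]}\,(T\chi_k+\varphi_k)_+,$$
where $T=1$ in Construction I and $T=\sqrt{KA}$ in Construction II. Then $f\in\mathcal F_K$.

At every scenario, $|\varphi_k|\le1$. The function $\chi_k$ is zero at points with indices $(a,j,k)$ and is at most $-1$ at all other scenarios. Since $T\ge1$, the loss $f$ equals $\varphi_{kb}(1,v)_+$ on cube $(k,b)$ of the chosen group and vanishes at all other scenarios. Thus $\mathbb P_0f\le1/(AR)$, and
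$$\Big|\sum_{i=1}^Nw_if(\tilde\xi_i)-(1-\lambda)\mathbb P_0f\Big|\ge\frac12\cdot\frac{\pi\,2^{-\ell/2}}{8(\ell+1)^2}\cdot\frac n{2AR}\ge\frac{2^{-\ell/2}}{128(\ell+1)^2AR}.\tag{12}$$

*Step 4: the worst-case value of this loss.* We claim that
$$\lambda G(f)\le\frac{12\gamma_2}{AR}.\tag{13}$$

In Construction I, write $y=\xi^{[a]}$ and put
$$U=\frac2p\|\xi^{(a)}\|_1+|y_0|+\frac1{\ell+1}\sum_{i=1}^\ell|y_i|.$$
This has the form $U=\sum_ic_i|\xi_i|$ with $c_i\ge0$ and $\sum_ic_i\le4$. The coefficient bounds in Lemma 3 give $f\le(U-2)_+$. Consequently,
$$f\le U\qquad\text{and}\qquad f\le\frac{U^2}8\le\frac12\sum_ic_i\xi_i^2.$$
By (3) and (11), we get $G(f)\le12/A$ for $\mathcal D_{\rm D}$ and $G(f)\le4\gamma_2/A$ for $\mathcal D_{\rm T}$. Since $\lambda\le1/R$, (13) follows.

In Construction II, use $\chi_k\le\|\xi^{(a)}\|^2/p-1$ and $\varphi_k-T\le\varphi_k^2/(4T)$. These give, on all of $\mathbb R^m$,
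$$f\le\frac Tp\|\xi^{(a)}\|^2+\frac1{4T}\sum_{k=1}^K\varphi_k^2.$$
By (3), (11), and $\mathbb P_0\varphi_k^2\le1$,
$$G(f)\le2\gamma_2\Big(\frac TA+\frac K{4T}\Big)=\frac52\gamma_2\sqrt{\frac KA}.$$
Since $\lambda\le1/(R\sqrt{KA})$, (13) follows again.

*Step 5: counting.* By (4) and (13), the left-hand side of (12) is at most $25\gamma_2\varepsilon/(AR)$. This contradicts (10). Hence every $\varepsilon$-accurate reduction has size greater than $n/2$.

In Construction I,
$$n\ge\frac{m'K2^\ell}{2\lambda}\gtrsim\frac{Km}{\gamma_2^2\lambda\varepsilon^2L^5}.$$
This proves the theorem for $\mathcal D_{\rm D}$. It also proves it for $\mathcal D_{\rm T}$ when $\lambda>1/K$, because then $\kappa\le2K$.

When $\lambda\le1/K$, Construction II has $A\ge\min\{m',1/(2\lambda^2K)\}$, and so
$$n\ge\frac{m'\sqrt{KA}\,2^\ell}{2\lambda}\gtrsim\frac{m\min\{\sqrt{Km},1/\lambda\}}{\gamma_2^2\lambda\varepsilon^2L^{11/2}}.$$
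Taking whichever construction has the larger $n$ proves the theorem for $\mathcal D_{\rm T}$. ∎
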